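# Bandwidth Allocation with Preemption in General Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Preemption is known to give constant competitiveness for bandwidth allocation on a single link and, for permanent calls, on a line. We study what it gives in arbitrary networks, when calls are small and their durations are known on arrival.

We first show that preemption *removes time* from throughput-competitive routing. If routes have at most $h$ links and each call needs an $O(1/\log h)$ fraction of a link, a deterministic algorithm is $\Omega(1/\log h)$-competitive, whatever the durations. This is optimal when calls may prescribe their routes.

We then characterize when a constant fraction of the *cover*, the benchmark used for the link and the line, can be guaranteed for sufficiently small calls. In networks whose calls may prescribe their routes, this is possible for arbitrary durations exactly when divisible permanent calls can be served with constant competitiveness *without* preemption. If instead calls occupy arbitrary sets of unit-capacity resources, and are valued by what they occupy, the best fraction lies between $0.3/C$ and $1/C$, both on-line and off-line. Here $C$ is the weak type $(1,1)$ norm of the Hardy–Littlewood maximal operator of the family of sets.

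## 1 Introduction

A network that reserves bandwidth must answer each request before it sees the next one. If its answers are final, the price is logarithmic. Awerbuch, Azar and Plotkin [AAP93] gave an $\Omega(1/\log(nT))$-competitive algorithm for small calls, where $n$ is the number of nodes and $T$ is the ratio of the longest duration to the shortest. Without preemption both parameters are needed. The dependence on $T$ is the more troubling one, since $T$ is not bounded by anything in the network.

Bar-Noy, Canetti, Kutten, Mansour and Schieber [BCK+95] showed that the right to preempt calls removes $T$ on a single link, and removes $n$ on a line with permanent calls. Their algorithms are even *strongly* competitive. They gain a constant fraction of the *cover*, which is the throughput obtainable if every instant, or every link, could be served separately. Their proofs rely on the geometry of intervals. It is therefore natural to ask how much of this power belongs to preemption, and how much to the link and the line.

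We generalize both of their models. In the *network model*, calls of arbitrary durations are routed in an arbitrary network, and a call is worth its bandwidth times its duration. In the *footprint model*, a call occupies an arbitrary set of unit-capacity resources, and is worth its bandwidth times the weight of that set. Let $\delta$ be the largest fraction of a capacity that one call may request. Let $h$ bound the size of a route or footprint. We prove the following.

1. **Preemption removes the dependence on durations in every network** (Theorem 1). For $\delta=O(1/\log h)$ there is a deterministic $\Omega(1/\log h)$-competitive algorithm. Very little preemption is needed. With $\log(h/\varepsilon)$ in place of $\log h$, a call can be preempted only during the first $\varepsilon$ fraction of its duration, and at most an $\varepsilon$ fraction of the admitted value is ever preempted.

2. **Constant strong competitiveness in the network model is decided by a problem that has neither time nor preemption** (Theorems 4 and 10). Let $\rho$ be the best competitiveness of a non-preemptive algorithm for divisible permanent calls in the given network, where calls may prescribe their routes. For $\delta=O(1/\log h)$, a randomized preemptive algorithm is strongly $\Omega(\rho^2)$-competitive for arbitrary durations. No algorithm, even off-line, is better than strongly $\rho$-competitive.

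3. **In the footprint model, knowing the future improves strong competitiveness by at most a constant factor, for small calls** (Theorems 7 and 10). Let $C$ be the weak type $(1,1)$ norm of the maximal operator of the footprints. Off-line, no more than $1/C$ of the cover can be guaranteed. On-line, $0.3/C$ can be guaranteed, by a randomized algorithm if $\delta=O(1/\log h)$ and by a deterministic one if $\delta$ is small enough. Moreover, for *every* $\delta<1/C$ there is a deterministic algorithm whose competitiveness depends only on $C$ and $\delta$ (Theorem 8). On a line $C\le2$, so this recovers the range $\delta<\frac12$ of the "left-right" algorithm of [BCK+95].

Section 5 shows that the factor $\log(h/\varepsilon)$, the square in $\rho^2$, and the deterministic threshold $1/C$ cannot be improved in general. Our two characterizations concern strong competitiveness. They give sufficient conditions for ordinary constant competitiveness, and we do not claim that these are necessary.

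All our algorithms work in two stages. An admission rule, which is allowed to overbook, selects calls of large total value. A preemption rule then restores feasibility and loses only part of that value.

Earlier work on preemptive call control obtains constant competitiveness for permanent calls on lines and trees [AA99, AFG08], and for throughput on a single machine (see [BHM26] for recent results). Preemption does not give constant competitiveness for arbitrary values [CI98], or for large calls in general networks [BFL96]. For small items in vector packing with preemption, Chan, Jiang, Tang and Wu [CJTW17] proved a lower bound of order $\log h/\log\log h$ on the inverse ratio. A separate line of work minimizes rejections [AAG09]. We know of no earlier guarantee for general networks that is polylogarithmic in $n$ and independent of $T$.

We borrow several ideas. The exponential prices in Section 3.2, and the two inequalities about their potential, are from [AAP93]. Preferring calls that end last is the "right" half of the algorithm of [BCK+95]. Our toll procedure is a local-ratio scheme [BE85], close to Young's caching algorithm [You02]. Crediting a request with its marginal contribution is standard in on-line submodular maximization [BFS15]. The *off-line* connection between maximal inequalities and covering lemmas is classical [CF75, Tal86], and the admission rule of Theorem 8 adapts the selection rule of Córdoba and Fefferman [CF75]. The two shifted grids in Claim 5 are the "one-third trick" of harmonic analysis.

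## 2 The network model

A **network** $G$ is a finite graph with link capacities $u_e>0$, together with a family of **routes**. Each route is a path of at most $h$ links. A **call** $c$ requests bandwidth $b_c$ during an interval $I_c=[t_c,t_c+d_c)$, on any one route from a nonempty set $\mathcal P_c$ that it specifies. For example, $\mathcal P_c$ may consist of all routes between two nodes, or of one prescribed route. We assume $b_c\le\delta u_e$ for every link $e$ of these routes.

Calls arrive in order of starting time, with ties in arbitrary order. Each call is either rejected or served immediately. A call in service may be preempted, but it may not be rerouted. A completed call yields its **value** $v_c=b_cd_c$, and a preempted call yields nothing. The **throughput** is the total value of the completed calls. Let $\mathrm{opt}(S)$ be the best off-line throughput for the sequence $S$.

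A **fluid** solution may serve part of a call and split it among its routes. Let $\nu_S(t)$ be the largest total bandwidth of a fluid solution for the calls with $t\in I_c$. The **cover** of $S$ is
$$V(S)=\int\nu_S(t)\,dt\ \ge\ \mathrm{opt}(S).$$
On a single link this is the cover of [BCK+95].

An algorithm is **valid** if it never exceeds a capacity. It is **$\alpha$-competitive** if its throughput is always at least $\alpha\cdot\mathrm{opt}(S)$, and **strongly $\alpha$-competitive** if its throughput is always at least $\alpha V(S)$. For randomized algorithms we take expectations, and the adversary is oblivious. We write $\log$ for the logarithm to base 2.

## 3 Bandwidth allocation in a network

### 3.1 First tries

One could run a single-link algorithm on every link. But then a call may be displaced by a call that is later preempted on another link, and the single-link analysis breaks down.

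One could instead price links exponentially in their load, as in [AAP93]. The base of the exponential must grow with $T$, because a long call can afford a very high price during a very short time. With a base independent of $T$, links become overloaded. However, they are overloaded only during a small part of the life of the calls responsible. This suggests keeping the small base and repairing the overloads by preemption.

### 3.2 The "probation" algorithm

In this subsection we allow any values with $b_cd_c\le v_c\le Fb_cd_c$. On a line, $F=h$ covers the case in which the value is also proportional to the length of the call.

Fix $0<\varepsilon\le\frac12$, and put $q=2hF/\varepsilon\ge4$ and $\mu=q^6$. A call is **on probation** during $[t_c,t_c+\varepsilon d_c)$. The **booked load** $\lambda_e(t)$ is the sum of $b_c/u_e$ over all calls admitted so far through $e$ with $t\in I_c$, *including the preempted ones*. The **price** of $e$ at time $t$ is $\pi_e(t)=(\mu^{\lambda_e(t)}-1)/h$.

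> When a call $c$ arrives:
>
> 1. If some $P\in\mathcal P_c$ satisfies $\sum_{e\in P}\int_{I_c}\pi_e(t)\,dt\le v_c/b_c$, admit $c$ on $P$. Otherwise reject $c$ and stop.
> 2. For each $e\in P$, consider the calls in service on $e$ that are on probation, including $c$. While their total bandwidth exceeds $u_e/2$, preempt the one that ends first.
>
> *Figure 1: Algorithm PROB*

**Theorem 1** *If $\delta\le1/(6\log q)$, then algorithm PROB is valid and $\frac{1-\varepsilon}{1+12\log q}$-competitive. It preempts calls only during their probation, and it preempts at most an $\varepsilon$ fraction of the value it admits.*

**Proof:** *Validity.* By Step 2, the calls on probation use at most half of any link. Fix a link $e$ and a time $t$, and consider the calls in service on $e$ whose probation is over. Let $c$ be the last of them to be admitted, and let $\lambda u_e$ be the total bandwidth of the others.

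These others were booked when $c$ arrived. Their intervals contain $[t_c,t]$, which has length at least $\varepsilon d_c$. Since $c$ was admitted,
$$\varepsilon d_c\,\frac{\mu^\lambda-1}{h}\le\frac{v_c}{b_c}\le Fd_c .$$
Hence $\mu^\lambda\le q$, that is, $\lambda\le\frac16$. As $\delta\le\frac1{12}$, these calls and $c$ together use less than half of the link.

*The admitted value.* Let $A$ be the total value admitted, and let $\Phi=\sum_eu_e\int\pi_e(t)\,dt$. Recall that $2^x-1\le x$ for $x\in[0,1]$, and note that $(b_c/u_e)\log\mu\le1$. Thus admitting $c$ on $P$ raises $\pi_e(t)$, for $e\in P$ and $t\in I_c$, by at most
$$\frac{b_c}{u_e}\Big(\pi_e(t)+\frac1h\Big)\log\mu .$$
By Step 1, $\Phi$ grows by at most $b_c(v_c/b_c+d_c)\log\mu\le2v_c\log\mu$. From now on prices and booked loads have their final values. We have
$$\Phi\le12A\log q.\tag{1}$$

Prices never fall. So a rejected call that the optimum serves on $P$ satisfies $v_c<b_c\sum_{e\in P}\int_{I_c}\pi_e$. The optimum respects the capacities, so these values sum to at most $\Phi$. Therefore
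$$\mathrm{opt}(S)\le A+\Phi\le(1+12\log q)A.\tag{2}$$

*The preempted value.* Suppose that link $e$ preempts $c$ at time $t$. The calls considered in Step 2 have started, end no earlier than $c$, and have total bandwidth above $u_e/2$. Thus $\lambda_e>\frac12$ throughout $[t,t_c+d_c)$. Since $c$ is on probation, this is at least half of $I_c$.

Preempted calls remain booked. Also, by convexity, $\mu^\lambda-1\ge2\lambda(q^3-1)$ for $\lambda\ge\frac12$. Hence
$$\sum_{c\text{ preempted by }e}b_cd_c\ \le\ 2u_e\int_{\{\lambda_e>1/2\}}\lambda_e(t)\,dt\ \le\ \frac{h\,u_e}{q^3-1}\int\pi_e(t)\,dt .$$
Sum over the links and use (1). The preempted value is at most
$$\frac{Fh\,\Phi}{q^3-1}\le\frac{6q\log q}{q^3-1}\,\varepsilon A\le\varepsilon A,$$
because $q\ge4$. Together with (2), this proves the theorem. □

When $\mathcal P_c$ consists of all paths between two nodes, Step 1 is a shortest path computation.

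### 3.3 The "toll" procedure

The remaining algorithms share one preemption rule, which we describe abstractly. There are **cells** $z$ with capacities $u_z$. **Pieces** arrive on-line. A piece $p$ has a set $R_p$ of cells, a size $a_p$ and a rate $w_p>0$. It puts load $a_p$ on each of its cells, and its value is $a_pw_p$.

A **toll function** $f$ is a nonnegative, finitely supported function on the cells. Write
$$f(R)=\sum_{z\in R}f(z),\qquad\|f\|=\sum_zu_zf(z).$$
A sequence of pieces is **$\theta$-sparse** if every toll function $f$ satisfies
$$\sum_{p:\ f(R_p)\ge w_p}a_pw_p\ \le\ \theta\|f\| .$$

> Start with $f=0$. A piece is *alive* while $f(R_p)<w_p$, and *dead* afterwards. When a piece arrives:
>
> While the live pieces overload some cell $z$, raise $f(z)$ until a live piece containing $z$ dies.
>
> *Figure 2: Procedure TOLL*

**Lemma 2** *Suppose the pieces are $\theta$-sparse, with $0<\theta<1$, and have total value $W$. Then the pieces that die have total value at most $W\exp(1-1/\theta)$.*

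**Proof:** Suppose $f(z)$ rises by $\eta$. Then $\|f\|$ rises by $u_z\eta$, which is at most $\eta$ times the total size of the live pieces containing $z$. While $p$ is alive, $f(R_p)$ rises by at most $w_p$, and by at most its final value. So the final toll function satisfies
$$\|f\|\le\sum_pa_p\min\{w_p,f(R_p)\}=\int_0^1W(s)\,ds,$$
where $W(s)$ is the value of the pieces with $f(R_p)\ge sw_p$.

Put $D=\theta\|f\|$. Sparsity, applied to $f/s$, gives $W(s)\le\min\{W,D/s\}$. In particular the dead value $W(1)$ is at most $D$, and we may assume $D>0$. Since $\|f\|\le W$, we have $D<W$. Therefore
$$\frac D\theta\le\int_0^1\min\{W,D/s\}\,ds=D\Big(1+\ln\frac WD\Big),$$
which gives $D\le W\exp(1-1/\theta)$. □

In the network model a cell is a pair $(e,t)$, with capacity $u_e$. A piece of call $c$ on route $P$ has the cells $P\times I_c$ and the rate $d_c$. Every piece that has arrived has started, so it suffices to test and toll the cells at the current time.

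The next lemma turns pieces into whole calls. It applies in both models, and is proved in Appendix A.

**Lemma 3** *There is an absolute constant $\kappa>0$ with the following property. Suppose a deterministic on-line rule cuts from each call $c$ pieces on its routes, of rate $v_c/b_c$ and total size at most $b_c$, and passes them to TOLL. If $\delta\le\kappa/\log(2h)$, then a valid randomized algorithm gains, in expectation, at least $0.96$ times the value of the pieces that never die.*

### 3.4 The "averaging" algorithm

Consider the problem in $G$ without time and without preemption. Requests for permanent calls arrive, each with any bandwidth and any nonempty set of routes. A deterministic algorithm irrevocably extends a fluid solution to each new request. Its total bandwidth is compared with that of the best fluid solution. Let $\rho(G)$ be the supremum of the competitiveness of such **permanent-call algorithms**.

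As in [AAP93], $\rho(G)=\Omega(1/\log(2h))$. Indeed, chop the requests into small calls with a common interval, and apply Step 1 of PROB with $F=1$ and $\varepsilon=\frac12$. No load exceeds $\frac16+\delta$, and (2) holds for the fluid optimum as well.

> Let $\mathcal A$ be an $\alpha$-competitive permanent-call algorithm. For each time $t$, simulate a copy of $\mathcal A$ on the calls whose intervals contain $t$. When a call $c$ arrives:
>
> 1. Let $x_{c,P}(t)$ be the amount that copy $t$ assigns to $c$ on route $P$.
> 2. For each $P\in\mathcal P_c$, pass to TOLL a piece of size $\frac{\alpha}{24}\cdot\frac1{d_c}\int_{I_c}x_{c,P}(t)\,dt$.
> 3. Serve and preempt calls as in Lemma 3.
>
> *Figure 3: Algorithm AVG*

Only finitely many of the copies are distinct, and all the amounts $x_{c,P}(t)$ are known when $c$ arrives.

**Theorem 4** *If $\delta\le\kappa/\log(2h)$, then algorithm AVG is strongly $\alpha^2/40$-competitive, for calls of arbitrary durations.*

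**Proof:** Copy $t$ assigns total bandwidth at least $\alpha\nu_S(t)$. So the pieces have total value at least $\alpha^2V(S)/24$. By Claim 5 below and Lemma 2, at least a fraction $1-\exp(-1)>0.632$ of this value survives. Lemma 3 completes the proof, since $0.96\cdot0.632/24>1/40$. □

The proof of the claim uses $\mathcal A$ a second time, on a different input.

**Claim 5** *The pieces of algorithm AVG are $\frac12$-sparse.*

**Proof:** Fix a toll function $f$. Let $D$ be the set of pairs $(c,P)$ with $f(P\times I_c)\ge d_c$. Let $D_t$ be the set of routes $P$ such that $(c,P)\in D$ for some $c$ with $t\in I_c$.

For a set $\mathcal Q$ of routes, let $\tau(\mathcal Q)$ be the largest total flow that can be placed on these routes within the capacities. The function $\tau$ is monotone and subadditive. Each copy of $\mathcal A$ is feasible, so the pieces in $D$ have total value at most $\frac\alpha{24}\int\tau(D_t)\,dt$. It remains to show that
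$$\int\tau(D_t)\,dt\le\frac{12}{\alpha}\|f\|.\tag{3}$$

For $i\in\{0,1\}$, let grid $i$ consist of the intervals $2^j\big([0,1)+m+(-1)^ji/3\big)$ with $j,m\in\mathbb Z$. Two intervals of the same grid are nested or disjoint.

Given $c$, choose $j$ with $3d_c\le2^j<6d_c$. The endpoints of the intervals of length $2^j$, taken from both grids, are at least $2^j/3\ge d_c$ apart. So the interior of $I_c$ contains at most one of them. Hence $I_c$ lies in an interval $J$ of one of the grids with $|J|\le6d_c$. If $(c,P)\in D$, then $f(P\times J)\ge|J|/6$.

Split $D$ into $D^0$ and $D^1$ according to the grid, and fix $i$. List the pairs $(P,J)$ arising from $D^i$ in nonincreasing order of $|J|$. For each $t$, run $\mathcal A$ on the sublist of pairs with $t\in J$. Each pair is presented as a request for bandwidth $\max_eu_e$ on the prescribed route $P$.

An interval that precedes $J$ in the list either contains $J$ or is disjoint from it. So the requests that precede $(P,J)$ are the same for all $t\in J$. The amount $g_{P,J}$ that $\mathcal A$ assigns to this pair is therefore the same for all $t\in J$. Using first the competitiveness of $\mathcal A$ and then its feasibility, we get
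$$\alpha\int\tau(D^i_t)\,dt\le\sum_{(P,J)}g_{P,J}|J|\le6\sum_{(P,J)}g_{P,J}\,f(P\times J)\le6\|f\| .$$
Adding the bounds for the two grids gives (3). □

**Corollary 6** *Let $G$ be a tree with arbitrary capacities, in which every route passes through the root. If $\delta\le\kappa/\log(2h)$, there is a randomized strongly $\frac1{360}$-competitive algorithm for calls of arbitrary durations.*

**Proof:** Let $\mathcal A$ serve as much of each request as fits. Consider the saturated links that have no saturated link above them. A route contains at most two of them, so their total capacity is at most twice the gain of $\mathcal A$. Every route of a request that was not fully served contains one of them. Hence $\mathcal A$ is $\frac13$-competitive, and Theorem 4 applies. □

## 4 Bandwidth allocation with arbitrary footprints

We now generalize the line model. There is a finite set of cells, each with capacity 1 and a **weight** $\ell(z)\ge0$. There is also a family of **footprints**. A footprint is a set $R$ of at most $h$ cells with $\ell(R)=\sum_{z\in R}\ell(z)>0$. A cell may be a link, or a link during one time slot.

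A call $c$ has a footprint $R_c$, a bandwidth $b_c\le\delta$, and value $v_c=b_c\ell(R_c)$. Calls arrive in arbitrary order, and a call is completed if it is in service at the end. The cover is
$$V(S)=\sum_z\ell(z)\min\Big\{1,\sum_{c:\,z\in R_c}b_c\Big\}.$$
Pieces of $c$ have the cells $R_c$ and the rate $\ell(R_c)$.

The **maximal constant** of the family is the least $C$ such that every toll function $f$ satisfies
$$\ell\Big(\bigcup\{R:\ f(R)\ge\ell(R)\}\Big)\le C\|f\|.\tag{4}$$
Clearly $C\ge1$. When the weights are positive, substituting $f=\ell g$ shows that $C$ is the weak type $(1,1)$ norm of the maximal operator
$$Mg(z)=\max_{R\ni z}\frac1{\ell(R)}\sum_{y\in R}\ell(y)|g(y)| .$$
For intervals on a line $C\le2$, since a minimal subfamily with the same union covers each cell at most twice.

Both algorithms below need to know $C$. They also work with any upper bound on $C$, which then replaces $C$ in the guarantees.

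**Algorithm MC.** This algorithm credits each call with its marginal cover.

> When a call $c$ arrives, let $\Delta_c$ be the amount by which it increases the cover. Pass to TOLL one piece of size $\Delta_c/(2C\ell(R_c))$.
>
> *Figure 4: The pieces of algorithm MC*

**Theorem 7** *There is a strongly $0.3/C$-competitive algorithm in each of the following cases.*

*(a) The algorithm is randomized, and $\delta\le\kappa/\log(2h)$.*

*(b) The algorithm is deterministic, and $\delta\le1/(50N)$, where no cell lies in more than $N$ footprints.*

**Proof:** Since $\Delta_c\le v_c$, the piece of $c$ has size at most $b_c$. The pieces have total value $V(S)/(2C)$.

Each cell $z$ contributes at most $\ell(z)$ to all the increments together. So every set $D$ of calls satisfies $\sum_{c\in D}\Delta_c\le\ell(\bigcup_{c\in D}R_c)$. By (4), the pieces are $\frac12$-sparse. By Lemma 2, the surviving pieces have value at least $0.316\,V(S)/C$. Part (a) now follows from Lemma 3.

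For part (b), note that pieces with the same footprint die together. When they do, preempt all calls with that footprint, and reject all later ones. For a live footprint $R$, let $a_R$ be the total size of its pieces so far, including the current one. Serve a new call on $R$ if the bandwidth already served on $R$ is less than $0.98a_R$.

Each piece is no larger than its call. So, by induction, the bandwidth served on $R$ stays between $0.98a_R$ and $0.98a_R+\delta$. Every cell therefore has load at most $0.98+N\delta\le1$. The throughput is at least $0.98$ times the surviving value. □

**Algorithm FRESH.** For calls of constant size we cannot rely on rounding, so we pass whole calls to TOLL. Assume $\delta<1/C$, and put $s=1-C\delta$ and $\beta=s/(3C)$. A cell is **busy** if the calls admitted through it so far, including the preempted ones, have total bandwidth at least $\beta$.

> When a call $c$ arrives:
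>
> 1. Reject $c$ if the busy cells of $R_c$ weigh more than $\frac s3\ell(R_c)$.
> 2. Otherwise admit $c$, pass it to TOLL as a piece of size $b_c$, and preempt the calls whose pieces are dead.
>
> *Figure 5: Algorithm FRESH*

**Theorem 8** *For every $\delta<1/C$, algorithm FRESH is $\frac{s^3}{30C}$-competitive and strongly $\frac{s^3}{30C^2}$-competitive.*

**Proof:** TOLL ensures validity. Let $A$ be the admitted value.

Fix a toll function $f$, and let $D$ be the set of admitted calls with $f(R_c)\ge\ell(R_c)$. For each cell, the admitted calls that found it not busy have total bandwidth at most $\beta+\delta$. By Step 1 and (4),
$$\Big(1-\frac s3\Big)\sum_{c\in D}v_c\le(\beta+\delta)\,\ell\Big(\bigcup_{c\in D}R_c\Big)\le\Big(1-\frac{2s}3\Big)\|f\| .$$
Since $1-\frac{2s}3\le(1-\frac s3)^2$, the admitted calls are $\theta$-sparse with $\theta=1-\frac s3$. As $\exp(1-1/\theta)\le\theta$, Lemma 2 gives throughput at least $sA/3$.

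Let $Z$ be the final set of busy cells, so that $\ell(Z)\le A/\beta$. Define $g(z)=3\ell(z)/s$ on $Z$, and $g(z)=0$ elsewhere. Then $\|g\|\le9CA/s^2$, and every rejected call has $g(R_c)\ge\ell(R_c)$.

A feasible set of rejected calls thus has value at most $\sum_cb_c\,g(R_c)\le\|g\|$. By (4), the rejected calls have cover at most $C\|g\|$. Hence
$$\mathrm{opt}(S)\le\frac{10C}{s^2}A,\qquad V(S)\le\frac{10C^2}{s^2}A .$$
The theorem follows. □

As an example, consider a line with uniform capacities, unit-length links and slotted time, where a call is worth length times duration times bandwidth. For this model, [BCK+95] gave only an impossibility result for large calls. Round the length and the duration of a call down to powers of two, and call the resulting pair its **shape**. Order the shapes coordinatewise.

**Corollary 9** *Suppose there are at most $w$ pairwise incomparable permitted shapes, and $\delta\le1/(50w)$. Then there is a deterministic $\Omega(1/w)$-competitive algorithm, even with advance reservations. On a line with $n$ links one can always take $w=1+\log n$.*

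**Proof:** The footprints are rectangles. By Dilworth's theorem, the shapes split into at most $w$ chains. Fix $f$ and a chain, and scan the rectangles with $f(R)\ge\ell(R)$ in nonincreasing order of shape. Select each rectangle that is disjoint from those already selected.

The selected rectangles have total area at most $\|f\|$. Every scanned rectangle lies in the fivefold dilate of a selected one. Hence $C\le25w$, and Theorem 8 applies with $s\ge\frac12$. Finally, incomparable shapes have different rounded lengths, which gives the last assertion. □

## 5 Optimality of the algorithms

**Off-line schedules:** We begin with the converses of Theorems 4 and 7.

**Theorem 10** *Fix any $\delta>0$, and suppose that $\mathrm{opt}(S)\ge\sigma V(S)$ for all sequences $S$. Then $\sigma\le1/C$ in the footprint model, and $\sigma\le\rho(G)$ in the network model.*

**Proof:** In the footprint model, fix $f$. On every footprint with $f(R)\ge\ell(R)$, request small calls of total bandwidth 1. The cover is the left side of (4). A feasible set of these calls has value at most $\sum_cb_cf(R_c)\le\|f\|$. Thus (4) holds with the constant $1/\sigma$.

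In the network model, take a finite set $\Sigma$ of sequences of permanent requests. Write $\nu(Q)$ for the fluid optimum of $Q\in\Sigma$. On $\Sigma$, a permanent-call algorithm is an assignment of amounts to the last request of each prefix, feasible along each sequence. These assignments form a compact convex set, and the gain on each $Q$ is linear.

Let $p$ be a probability distribution on $\Sigma$. Give each $Q$ a time interval of length $p_Q$. Place these intervals consecutively, so that the sequences extending any given prefix are contiguous. Each nonempty prefix then has an interval of its own. If this interval has positive length, request the last call of the prefix during it, chopped into small calls. Issue all these calls in order of starting time.

During the interval of $Q$, exactly the requests of $Q$ are present. So the cover is $\sum_Qp_Q\nu(Q)$. A feasible schedule assigns amounts to the prefixes, and we assign zero to the prefixes of probability zero. This defines a permanent-call algorithm on $\Sigma$ whose expected gain under $p$ equals the throughput of the schedule. By assumption, this gain can be made at least $\sigma\sum_Qp_Q\nu(Q)$.

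By the minimax theorem, one algorithm gains at least $\sigma\nu(Q)$ on every $Q\in\Sigma$. Each amount ranges over a compact interval, so by Tychonoff's theorem one algorithm does so on all finite sequences. □

**The dependence on the network:** The next construction shows that the factor $\log h$ in Theorem 1 is needed. Since $\rho(G)=\Omega(1/\log(2h))$, it also shows that the square in Theorem 4 is needed for strong competitiveness.

**Theorem 11** *For every $k\ge6$ there is a network with $2\cdot4^k$ nodes in which, for every $\delta>0$, no randomized preemptive algorithm is better than $6/k$-competitive or better than strongly $12/k^2$-competitive. The calls used have prescribed routes.*

**Proof:** Take disjoint unit-capacity links indexed by the pairs $(z,\omega)\in\mathbb F_2^k\times\{0,1\}^k$. Join the end of each to the start of every other by a unit-capacity connecting link. Any nonempty set of indexed links now forms a path, and the connecting links impose no further constraint.

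For an affine subspace $H$ and a binary string $y$ of length at most $k$, let $R(H,y)$ be the route formed by the links $(z,\omega)$ with $z\in H$ and $y$ a prefix of $\omega$.

Put $m=\lceil\log k\rceil$, $r=k-m\ge k/2$ and $U_0=\mathbb F_2^k$. There are $r$ rounds, all at time 0. In round $i$, for every affine hyperplane $H$ of $U_{i-1}$ and every $y$, request small calls on $R(H,y)$ of total bandwidth 1 and duration $2^{-|y|}$. Then choose $U_i$ uniformly among these hyperplanes.

The sets $H_i=U_{i-1}\setminus U_i$ are pairwise disjoint, and $H_i$ is one of the hyperplanes of round $i$. For each $j$, the $r2^j$ routes $R(H_i,y)$ with $|y|=j$ are therefore disjoint. Taking $j=0$ gives $\mathrm{opt}(S)\ge k/2$. Taking, for each $j$, the times in $[2^{-j-1},2^{-j})$ gives $V(S)\ge r(k+1)/2\ge k^2/4$.

By Yao's principle, it suffices to show that every deterministic algorithm has expected throughput at most 3. Fix $\omega$. Let $x_H$ be the total bandwidth of the completed calls on the routes $R(H,y)$ with $y$ a prefix of $\omega$. The throughput is the average over $\omega$ of $\sum_Hx_H$. The link $(z,\omega)$ enforces $\sum_{H\ni z}x_H\le1$. We distinguish two kinds of hyperplanes.

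*Case 1: $H$ meets $U_r$.* Then $H$ contains at least half of $U_r$. Averaging the constraints over $z\in U_r$ shows that these hyperplanes contribute at most 2 in total.

*Case 2: $H$ misses $U_r$.* Suppose $H$ belongs to round $i$, and let $x'_H\ge x_H$ be the corresponding bandwidth in service at the end of that round. Averaging the constraints over $z\in U_{i-1}$ shows that the amounts $x'_H$ of round $i$ sum to at most 2.

Given the requests up to this point, $U_r$ is a uniformly random $m$-dimensional affine subspace of $U_{i-1}$. It is spanned by $m+1$ random affinely independent points. Given that the earlier points avoid $H$, each avoids $H$ with probability at most $\frac12$. So $U_r$ misses $H$ with probability at most $2^{-m-1}\le1/(2k)$. The $r$ rounds contribute at most $r/k\le1$ in expectation. □

**The dependence on the probation period:** The following standard argument shows that the factor $\log(1/\varepsilon)$ is needed as well.

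**Theorem 12** *On a single link, for every $\delta>0$, a randomized algorithm that preempts calls only during their probation is at most $2/\lfloor\log(1/\varepsilon)\rfloor$-competitive.*

**Proof:** Let the capacity be 1, and put $m=\lfloor\log(1/\varepsilon)\rfloor$. For $0\le i<m$, batch $i$ consists of small calls of total bandwidth 1 and duration $2^i$, issued at time $\varepsilon(2^i-1)$. Its probation ends before the next batch is seen. So the expected bandwidth $x_i$ of its completed calls does not depend on later batches.

All these calls are in service just before time 1, so $\sum_ix_i\le1$. The sequence may stop after any batch $j$, so $\alpha$-competitiveness requires $\alpha\le\sum_{i\le j}2^{i-j}x_i$. Summing over $j$ gives $\alpha m\le2$. □

**Calls of constant size:** In the worst case, the threshold and both powers of $C$ in Theorem 8 are best possible for deterministic algorithms. The proof is in Appendix B.

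**Theorem 13** *(a) For every integer $C\ge2$, every $\delta>1/C$ and every $\eta>0$, there is a family of footprints with maximal constant $C$ for which no deterministic algorithm is $\eta$-competitive.*

*(b) For all integers $k,L\ge2$ and $\delta=1/L$, there is a family with $k/2\le C\le6k$ such that $\mathrm{opt}(S)\ge V(S)/(6k)$ for all $S$, but no deterministic algorithm is better than $2/k$-competitive or better than strongly $2/k^2$-competitive.*

## A Rounding pieces to calls

**Proof of Lemma 3:** TOLL is simulated on all the pieces, so its run depends only on the input. Independently for each call $c$, select at most one of its pieces, choosing $p$ with probability $0.98\,a_p/b_c$.

After TOLL has processed the pieces of $c$, preempt every call whose selected piece is dead. Then serve $c$ on the route of its selected piece, provided that this piece is alive and the call fits. The algorithm is valid by construction.

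Fix a piece $p$ of $c$ that never dies, and condition on its selection. Whether $c$ fits is decided by at most $h$ cells. These are the cells of its footprint, or the links of its route at the current time. Consider one of them, with capacity $u$.

The load that other calls place on this cell is at most the total bandwidth of the earlier calls whose selected pieces are alive and contain the cell. This is a sum of independent random variables with values in $[0,\delta u]$. The live pieces are feasible, so its mean is at most $0.98u$. By the Chernoff bound, it exceeds $0.99u$ with probability $\exp(-\Omega(1/\delta))$.

Choose $\kappa\le0.01$ so small that this probability is at most $0.02/h$. Then $c$ fits with probability at least $0.98$, and it is never preempted. So $p$ contributes at least $0.98^2(a_p/b_c)v_c\ge0.96\,a_pw_p$ to the expected throughput. □

## B Impossibility results for calls of constant size

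Both constructions have two kinds of footprints, *early* and *late*, and an integer parameter $L$. Each late footprint has a private cell of weight 1. For each late footprint and each set of $L$ early footprints, there is a cell of weight 0 that belongs to exactly these $L+1$ footprints.

The adversary uses calls of a single bandwidth $b>1/(L+1)$. It first requests calls on the early footprints. It then requests one call on each late footprint in turn, and stops as soon as the algorithm serves one. At that moment the algorithm holds at most $L-1$ early calls, because any $L$ of them would share a cell with the late call.

**Proof of Theorem 13(a):** Let $L=C-1$, and choose $b$ with $1/(L+1)<b\le\min\{\delta,1/L\}$. Take $N>L/\eta$ early footprints, with $N\ge L$, each having a private cell of weight 1. Take $N^2$ late footprints.

Each cell lies in at most $C$ footprints, so (4) holds with the constant $C$. A unit toll on a cell of weight 0 shows that no smaller constant works.

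The adversary requests one call on each early footprint. These $N$ calls are feasible together, and so are all the late calls. If a late call is served, the algorithm gains at most $Lb$, while $\mathrm{opt}(S)\ge Nb$. Otherwise it gains at most $Nb$, while $\mathrm{opt}(S)\ge N^2b$. In both cases the ratio is at most $L/N<\eta$. □

**Proof of Theorem 13(b):** Let $M=\max\{k,L\}$. Take $k$ *core* cells of weight 1, and for each of them $M$ *hair* cells of weight $k/M$. There is one early footprint for each hair. Apart from cells of weight 0, it consists of that hair and its core, so its weight lies between 1 and 2. Take $Lk^3$ late footprints.

*The on-line bound.* The adversary uses $b=1/L$ and requests $L$ calls on each early footprint. The cover is then $k+k^2$. Serving one call on each of $L$ hairs of each core is feasible, so $\mathrm{opt}(S)\ge k$. If a late call is served, the algorithm gains at most 2. Otherwise it gains at most $2k$, while $\mathrm{opt}(S)\ge k^3$. Both bounds follow.

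*The off-line bound.* Let $S$ be any sequence. We use the following fact. From calls of bandwidth at most $\gamma$ each and total bandwidth $B$, one can choose a subset whose total bandwidth lies between $\frac12\min\{B,\gamma\}$ and $\gamma$.

Write $V(S)=V_{\rm late}+V_{\rm core}+V_{\rm hair}$, according to the type of cell. We exhibit three feasible schedules.

1. Apply the fact with $\gamma=1$ to each late footprint. This gains at least $V_{\rm late}/2$.
2. Apply it with $\gamma=1$ to the calls through the most loaded core. This gains at least $V_{\rm core}/(2k)$.
3. For a hair $z$, let $a_z$ be the minimum of 1 and its requested load. For each core, take the $L$ hairs with the largest $a_z$, and apply the fact with $\gamma=1/L$ to each. No cell is overloaded, and the gain is at least $\frac1{2L}\cdot\frac LM\sum_za_z=V_{\rm hair}/(2k)$.

Hence $V(S)\le(4k+2)\,\mathrm{opt}(S)\le6k\cdot\mathrm{opt}(S)$. By Theorem 10, $C\le6k$. Finally, a toll of 2 on one core makes the left side of (4) equal to $k+1$, so $C\ge k/2$. □
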